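# The Worst-Case Bandwidth Law for Parametric Resonance in Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual learner for a constrained Markov decision process can lose stability when its two updates see different constraint sensitivities. Baelde (2026) states that a stationary mismatch, spread over a band $R$ times wider than the damping rate of the loop, is tolerated up to a depth proportional to $\sqrt R$. We determine how much of this tolerance the spectrum guarantees. Over all bounded stationary ergodic signals with an exactly flat spectrum, the least destabilizing depth is asymptotically the square-root prediction multiplied by

$$\frac{\pi}{\sqrt2}\,\frac{\sqrt{\log\log R}}{\log R}.$$

If the peak-to-RMS ratio is capped by a sufficiently large constant, this factor doubles. The square-root law therefore fails by an unbounded factor under its stated hypotheses, even for one fixed signal. The matching stability guarantee needs no mixing assumption, and it extends to any number of policy parameters, constraints and waveforms. It rests on a sharp Rademacher–Menshov inequality for matrix products. All results concern the discrete tangent recursion at an active saddle.

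## 1 Introduction

Lagrangian methods for constrained Markov decision processes alternate a policy step with a multiplier step. The policy usually learns about the constraint from a critic, and the multiplier from a measured cost. Baelde (2026) showed that a time-varying mismatch between these two sensitivities drives a parametric resonance. With $\zeta$ the reduced damping of the loop, a sinusoidal mismatch at twice the natural frequency is destabilizing once its root-mean-square (RMS) depth exceeds about $2\sqrt2\,\zeta$.

Real disturbances are seldom sinusoidal, which makes the broadband version of this result important in practice. Proposition 3 of that paper considers any bounded stationary ergodic mismatch occupying a band of width $B$ around the resonance. For a damping rate $\sigma$ and $R=B/\sigma\gg1$, it gives the threshold

$$2\sqrt2\,\zeta\sqrt{R/\pi}. \tag{1}$$

The derivation applies stochastic averaging to a flat spectrum, and experiments with synthesized Gaussian signals agree with it. As stated, (1) would let a designer certify a loop from a measured spectrum. However, averaging requires quantitative mixing, and neither ergodicity nor a flat spectrum supplies it. We compute what can be certified without it.

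- **(R1) The worst-case tolerance, with its constant** (Theorems 1 and 2). If the peak-to-RMS ratio is at most $\Gamma$, with $\Gamma$ above an absolute constant, the guaranteed tolerance is asymptotically (1) multiplied by
$$\frac{\pi}{\sqrt2}\,\frac{\sqrt{\log\log R}}{\log\min\{R,\Gamma\sqrt R\}}.$$
For the signals attaining this value, every realization is exponentially unstable, although the peak mismatch tends to zero.
- **(R2) Failure for one fixed signal** (Theorem 3). The signal need not be adapted to the damping. A single bounded ergodic signal with a flat spectrum attains the worst case along a sequence $\sigma\to0$.
- **(R3) A spectral certificate in any dimension** (Proposition 1). A guarantee of the same form holds for multidimensional loops driven by several waveforms, which may depend on one another.

## 2 Related work

For sufficiently mixing forcing, the growth rate of a weakly forced oscillator is proportional to the spectral density at resonance (Khasminskii, 1966; Arnold, Papanicolaou and Wihstutz, 1986). The corresponding formula for Schrödinger operators is proved for independent potentials in Pastur and Figotin (1992), and under power-law mixing by Sadel and Schulz-Baldes (2008). These theorems fix a process with a mixing rate and let its amplitude vanish. Our examples fall outside their hypotheses.

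The classical stability criteria that assume only ergodicity, due to Infante (1968) and Kozin and Wu (1973), use the one-time distribution of the forcing. Infante's criterion certifies an RMS depth of order $\zeta$, whatever the bandwidth. Theorem 2 shows that a bound on the spectral density improves this order by exactly $\sqrt{R\log\log R}/\log R$.

The logarithm is related to the inequality of Rademacher (1922) and Menshov (1923), in which the mean-square maximal partial sum of $n$ orthogonal variables loses a sharp factor $\log^2n$. Lewko and Lewko (2012) extend that inequality to the square variation. A squared logarithm also appears when a flat spectrum is inserted in the Hilbert–Schmidt estimate of Killip, Vişan and Zhang (2018, §4) for the Zakharov–Shabat system, which is the envelope equation of the resonance. These estimates suggest a loss of $\log^2$ in the growth rate. We show that the true loss is $\log^2/\log\log$.

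Three ingredients are borrowed. The $1/t$ profile of our pulses is the Hilbert-kernel idea behind Menshov-type counterexamples. The constant $1/\pi^2$ enters the upper bound through the square-root factorization of the prefix-sum matrix (Bennett, 1977; Fichtenberger, Henzinger and Upadhyay, 2023). The spectrum is flattened with the Rudin–Shapiro sequence (Rudin, 1959). Our contributions are the product inequality of Lemmas 2 and 3 and the signals that attain it.

## 3 Setup

### 3.1 The learner with two constraint signals

We use the tangent reduction of Baelde (2026). Let $\eta,\alpha$ be the primal and dual step sizes, $a>0$ the curvature and $c>0$ the constraint sensitivity. The homogeneous dynamics of the policy and multiplier $(\theta,\lambda)$ have step matrix

$$M_t=\begin{pmatrix}1-\eta a&-\eta c(1+\varepsilon_\theta s_t)\\ \alpha c(1+\varepsilon_\lambda s_t)&1\end{pmatrix}.$$

We fix $\beta\in\mathbb R$ and take $(\varepsilon_\theta,\varepsilon_\lambda)=(\beta\varepsilon,(1+\beta)\varepsilon)$, so that $\varepsilon$ is the mismatch depth. The case $\beta=0$ describes a critic that does not follow the modulation.

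The unmodulated matrix has eigenvalues $e^{-\sigma\pm i\omega_0}$. We write $\tilde\omega_0=c\sqrt{\eta\alpha}$ and $\zeta=\sigma/\tilde\omega_0$.

**Assumption 1 (Lightly damped loop).** We have $0<B\le\omega_0\le\omega_*$ and $0<\sigma\le\omega_*\omega_0$, where $\omega_*\le1/4$ is a small constant depending only on $\beta$.

Asymptotic statements are uniform under this assumption. For example, it holds with $R\to\infty$ if we fix $\alpha<a/c^2$, take $B=\omega_0$ and let $\eta\to0$.

### 3.2 Signals with a flat spectrum

Spectral densities are normalized so that their average over $[-\pi,\pi]$ is the variance. Let $\mathcal B=\{\xi:\bigl||\xi|-2\omega_0\bigr|\le B/2\}$.

**Definition 1 (Admissible signals).** The class $\mathcal S(B,\Gamma)$ consists of the real, bounded, zero-mean, stationary ergodic sequences $s$ with spectral density $(\pi/B)\mathbf 1_{\mathcal B}$ and $|s_t|\le\Gamma$. We allow $\Gamma=\infty$.

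These signals have unit variance and share one autocorrelation function. They satisfy the hypotheses of Baelde's Proposition 3, as well as the flatness used in its proof.

By Furstenberg and Kesten (1960), the top Lyapunov exponent exists almost surely and equals

$$\mu(\varepsilon,s)=\inf_n\frac1n\,\mathbb E\log\|M_{n-1}\cdots M_0\|. \tag{2}$$

The threshold of a signal and the guaranteed tolerance are

$$\varepsilon_{\rm crit}(s)=\inf\{\varepsilon>0:\mu(\varepsilon,s)\ge0\},\qquad \varepsilon_*(B,\Gamma)=\inf_{s\in\mathcal S(B,\Gamma)}\varepsilon_{\rm crit}(s).$$

## 4 The linearized loop

We write $1$ for the identity matrix and order products with later factors on the left. The constant $C$ may depend on $\beta$. Put

$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad U=e^{\omega_0J}.$$

For $z\in\mathbb C$, let $[z]=(\operatorname{Re}z)Z+(\operatorname{Im}z)Y$. This matrix has eigenvalues $\pm|z|$.

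**Lemma 1 (Normal form).** In a basis independent of $\varepsilon$ and $s$,

$$M_t=e^{-\sigma}U\bigl(1+v_t(Z+N)\bigr),\qquad v_t=\nu\varepsilon s_t.$$

Here $N$ is a real combination of $1$ and $J$ with $\|N\|\le C$, and $\nu=\tfrac12\tilde\omega_0\bigl(1+O(\omega_0+\zeta)\bigr)$.

Since $U^{-t}ZU^t=[e^{-2i\omega_0t}]$, the rotating frame gives the exact identity

$$M_t=e^{-\sigma}U^{t+1}(1+X_t)U^{-t},\qquad X_t=v_tN+[v_te^{-2i\omega_0t}]. \tag{3}$$

The drive $v$ has spectral level $S=\pi\nu^2\varepsilon^2/B$. Stochastic averaging predicts $\mu=-\sigma+S/2$, and hence the threshold

$$\varepsilon_{\rm av}=\nu^{-1}\sqrt{2\sigma B/\pi}.$$

This is (1), up to the factor $1+O(\omega_0+\zeta)$.

## 5 The parametric channel under broadband forcing

Put $\rho=B/S$ and $\Lambda=\log\min\{\rho,\Gamma\sqrt\rho\}$. Below, $\Gamma_0$ is an absolute constant. The proofs are in Appendix A.

**Theorem 1 (Worst-case exponent).** As $\rho\to\infty$, uniformly in $\Gamma\in[\Gamma_0,\infty]$,

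$$\sup_{s\in\mathcal S(B,\Gamma)}\mu(\varepsilon,s)=-\sigma+(1+o(1))\,\frac{S\Lambda^2}{\pi^2\log\Lambda}.$$

The upper bound also holds for signals with variance at most $1$ and spectral density at most $\pi/B$, the other conditions of Definition 1 being unchanged. The lower bound is attained on every realization of suitable signals with $\varepsilon\|s\|_\infty\to0$.

**Theorem 2 (Worst-case mismatch threshold).** As $R=B/\sigma\to\infty$, uniformly in $\Gamma\in[\Gamma_0,\infty]$,

$$\frac{\varepsilon_*(B,\Gamma)}{\varepsilon_{\rm av}}=(1+o(1))\,\frac{\pi}{\sqrt2}\,\frac{\sqrt{\log\log R}}{\log\min\{R,\Gamma\sqrt R\}}.$$

In outline, the mechanism is as follows. Take a pulse at the resonant frequency whose envelope is $A/t$ while $\log|t|$ ranges over an interval of length $\Lambda$. Its Fourier transform has modulus about $\pi A$. Its first half squeezes the phase plane by $e^{-DZ}$, with $D=A\Lambda$, and its second half undoes the squeeze. Between the two halves we insert a kick in quadrature, of size $b=1/\Lambda$. The net effect is

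$$e^{DZ}e^{bY}e^{-DZ}=\begin{pmatrix}\cosh b&e^{2D}\sinh b\\ e^{-2D}\sinh b&\cosh b\end{pmatrix}. \tag{4}$$

The logarithmic gain is about $2D-\log\Lambda$, and the spectral level permits $S\Lambda^2/(\pi^2D^2)$ pulses per step. The product of these two quantities is largest at $D=\log\Lambda$, where it equals the growth term of Theorem 1. The upper bound shows that no other signal does better.

These pulses depend on the damping. Superposing pulse trains at widely separated scales removes that dependence.

**Theorem 3 (One fixed signal).** Fix $B\le\omega_0\le\omega_*$ and a finite $\Gamma\ge\Gamma_0$. There is one $s\in\mathcal S(B,\Gamma)$ such that, as the step sizes vary with $\omega_0$ fixed,

$$\liminf_{\sigma\to0}\frac{\varepsilon_{\rm crit}(s)}{\varepsilon_*(B,\Gamma)}=1,\qquad\text{and therefore}\qquad \liminf_{\sigma\to0}\frac{\varepsilon_{\rm crit}(s)}{\varepsilon_{\rm av}}=0.$$

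Thus no change of the constant in (1) makes it valid for all admissible signals.

## 6 Algorithmic consequences

Knowledge of the spectrum certifies the depth $\varepsilon_*$, and a certificate at $\varepsilon_{\rm av}$ needs further information about dependence. A fixed cap $\Gamma\ge\Gamma_0$ on the peak-to-RMS ratio recovers only a factor of two.

Most of the benefit of a wide band does survive. Fix $\alpha<a/c^2$, take $B=\omega_0$ and let the timescale ratio $r=\alpha/\eta$ grow. The narrowband tolerance is then of order $r^{-1/2}$. The guaranteed broadband tolerance is of order $r^{-1/4}\sqrt{\log\log r}/\log r$.

The guarantee does not require the scalar reduction. With several policy parameters and constraints, modulating the two constraint Jacobians gives a step matrix of the following form.

**Proposition 1 (Any dimension and distinct waveforms).** For each $\delta>0$ there is $R_0$, independent of all dimensions, with the following property. Let $M_t=M+\sum_{j=1}^k s^{(j)}_tN_j$, in Euclidean coordinates where $\|M\|\le e^{-\sigma}$ with $\sigma>0$. Suppose the vector signal is bounded, zero-mean, stationary and ergodic, with covariance matrix $\preceq1$ and spectral density matrix $\preceq(\pi/B)1$, where $B\le1$. If $R=B/\sigma\ge R_0$ and

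$$e^{2\sigma}\sum_j\|N_j\|_F^2\le(1-\delta)\,\pi\sigma B\,\frac{\log\log R}{\log^2R},$$

then the top Lyapunov exponent is negative.

By Theorem 2, the order of this condition cannot be improved, even for one parameter and one constraint.

## 7 Conclusion

A flat spectrum guarantees the square-root bandwidth law up to a factor of order $\sqrt{\log\log R}/\log R$, and Theorem 2 identifies the constant. The results are asymptotic and the error terms decay slowly. They make no numerical claim at the bandwidths simulated by Baelde (2026), and they do not conflict with those experiments. They concern the homogeneous tangent dynamics, with the projection of the multiplier inactive.

Two questions remain open. One is the weakest quantitative dependence condition that restores (1). The other is the largest threshold that a signal in $\mathcal S(B,\Gamma)$ can have.

## A Deferred proofs

### A.1 The normal form

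*Proof of Lemma 1.* The characteristic polynomial of the unmodulated matrix gives

$$\eta a=2-2e^{-\sigma}\cos\omega_0,\qquad \tilde\omega_0=|1-e^{-\sigma+i\omega_0}|. \tag{5}$$

Hence $\tilde\omega_0\asymp\omega_0$ and $\zeta':=\eta a/(2\tilde\omega_0)=O(\omega_0+\zeta)$. Put $J'=J-\zeta'Z$. In the coordinates $(\sqrt\alpha\,\theta,\sqrt\eta\,\lambda)$,

$$M_t=(1-\tfrac12\eta a)1+\tilde\omega_0J'+\varepsilon s_t\tilde\omega_0\bigl(\tfrac12Y+(\tfrac12+\beta)J\bigr).$$

We have $J'^2=-(1-\zeta'^2)1$. The matrix $Q$ with columns $e_1$ and $J'e_1/\sqrt{1-\zeta'^2}$ therefore conjugates $J'$ to $\sqrt{1-\zeta'^2}\,J$, and the unmodulated matrix to $e^{-\sigma}U$.

Both $Q$ and $e^\sigma U^{-1}$ equal $1+O(\omega_0+\zeta)$. So $Q^{-1}M_tQ=e^{-\sigma}U(1+\varepsilon s_tN')$, with

$$N'=\tilde\omega_0\bigl(\tfrac12Y+(\tfrac12+\beta)J+O(\omega_0+\zeta)\bigr).$$

Let $\nu$ be the norm of the traceless symmetric part of $N'$, and take $\omega_*$ small enough that $\nu\ge\tilde\omega_0/4$. A rotation of coordinates turns that part into $\nu Z$ and leaves $U$ unchanged. ∎

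### A.2 A deterministic bound for matrix products

For a square matrix $P$, let $\|P\|_\circ$ be half the difference between the largest and smallest eigenvalues of $(P+P^*)/2$. This is a real seminorm, and

$$\|P\|_\circ\le\|P\|,\qquad \|e^P\|\,\|e^{-P}\|\le e^{2\|P\|_\circ}.$$

Let $n=mq^H$ with $q\ge2$. Splitting $[0,n)$ repeatedly into $q$ equal intervals gives a tree of height $H$, whose leaves have length $m$ and height $0$. Given matrices $X_t$, define for each node $I$

$$X_I=\sum_{t\in I}X_t,\qquad E_I=e^{-X_I}\prod_{t\in I}(1+X_t),\qquad u_I=\log(1+\|E_I-1\|).$$

If $I$ has children $I_1,\dots,I_q$ in time order, put $P_k=X_{I_1}+\dots+X_{I_k}$, with $P_0=0$, and

$$x_I=\max_k\|P_k\|_\circ,\qquad y_I=\sum_k\|X_{I_k}\|,\qquad d_I=x_I+\max_kd_{I_k}.$$

For a leaf, put $x_I=d_I=0$ and $y_I=\sum_{t\in I}\|X_t\|$. Thus $d_I$ is the largest sum of the $x$'s along a downward path from $I$. Finally, let $\kappa_I=4q\sum_{I'\subseteq I}y_{I'}^2$, summed over nodes. We omit the subscript at the root.

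**Lemma 2 (Products on a tree).**

(i) $u\le e^{2d}\kappa$.

(ii) Let $0\le h\le H$, and call a node *high* if its height exceeds $H-h$. If $d_I\le1$ at every other node, then for all $\tau>0$,

$$u\le e^{2\tau+2}\kappa+\frac{(\sqrt h+\sqrt q)^2}{2\tau}\sum_{I\text{ high}}x_I^2.$$

*Proof.* **A recursion.** The function $E\mapsto\log(1+\|E-1\|)$ is subadditive under products. At an internal node, telescoping gives

$$E_I=\prod_{k=1}^q\bigl(e^{-P_k}e^{X_{I_k}}e^{P_{k-1}}\bigr)\bigl(e^{-P_{k-1}}E_{I_k}e^{P_{k-1}}\bigr).$$

The power series of the first bracket has no linear term, and its other terms are dominated by those of $e^{2y_I}$. Since $e^y-y\le e^{y^2}$, each such bracket contributes at most $4y_I^2$. The same argument gives $u_I\le4y_I^2$ at a leaf. Therefore

$$u_I\le4qy_I^2+\sum_kF_{x_I}(u_{I_k}),\qquad F_x(u):=\log\bigl(1+e^{2x}(e^u-1)\bigr). \tag{6}$$

The functions $F_x$ are increasing. For $x,x',u\ge0$ they satisfy $F_{x+x'}=F_x\circ F_{x'}$ and $F_x(u)\le\min\{e^{2x}u,\ u+2x\}$.

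**Solving the recursion.** Fix $\tau'>0$. Give the edge from $I$ to a child $I'$ the weight

$$\Delta_{I,I'}=(x_I+d_{I'}-\tau')_+-(d_{I'}-\tau')_+,$$

and let $\Sigma_I$ be the total weight in the subtree rooted at $I$. Note that $\Sigma_I=0$ when $d_I\le\tau'$. We claim that

$$u_I\le e^{2\min\{d_I,\tau'\}}\kappa_I+2\Sigma_I. \tag{7}$$

This holds at the leaves. By (6), the induction step reduces to showing, for each child $I'$,

$$F_{x_I}(u_{I'})\le e^{2\min\{d_I,\tau'\}}\kappa_{I'}+2\Sigma_{I'}+2\Delta_{I,I'}.$$

If $d_{I'}\ge\tau'$, then $\Delta_{I,I'}=x_I$, and we use $F_x(u)\le u+2x$. Otherwise $\Sigma_{I'}=0$ and $x_I=x'+\Delta_{I,I'}$, where $x'=\min\{x_I,\tau'-d_{I'}\}$. In that case

$$F_{x_I}(u_{I'})\le F_{x'}(u_{I'})+2\Delta_{I,I'}\le e^{2(x'+d_{I'})}\kappa_{I'}+2\Delta_{I,I'},$$

and $x'+d_{I'}\le\min\{d_I,\tau'\}$. This proves (7). Taking $\tau'>d$ gives (i).

**Summing along paths.** Take $\tau'=\tau+1$. Join each internal node to one child with maximal $d$. This partitions the nodes into downward paths $\mathcal P$, each ending at a leaf. Extend each path by the parent of its top node, if there is one. Every edge then belongs to exactly one extended path, and the weights along an extended path telescope to $(\sum x_I-\tau')_+$, the sum running over its nodes.

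The nodes of an extended path that are not high contribute at most $1$ to this sum. Let $D_{\mathcal P}$ be the contribution of the high nodes of $\mathcal P$. Let $x_{\mathcal P}$ be that of the added parent if it is high, and $0$ otherwise. Since $4\tau(y-\tau)_+\le y^2$,

$$2\Sigma\le2\sum_{\mathcal P}(D_{\mathcal P}+x_{\mathcal P}-\tau)_+\le\frac1{2\tau}\sum_{\mathcal P}(D_{\mathcal P}+x_{\mathcal P})^2.$$

Write $\mathcal E=\sum_{I\text{ high}}x_I^2$. The paths are disjoint and each has at most $h$ high nodes, so $\sum D_{\mathcal P}^2\le h\mathcal E$. Each node is the added parent of at most $q$ paths, so $\sum x_{\mathcal P}^2\le q\mathcal E$. Minkowski's inequality and (7) give (ii). ∎

### A.3 A Rademacher–Menshov inequality for products

**Lemma 3 (Product inequality).** Fix $C_0\ge1$ and $\delta>0$. Let $0<B\le1$ and $\Gamma\in[1,\infty]$, and let $\rho=B/S$ be large enough in terms of $C_0$ and $\delta$. There is an integer $n$ with the following property. Suppose that random square matrices $X_0,\dots,X_{n-1}$, of any size, satisfy

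$$\mathbb E\Bigl\|\sum\gamma_tX_t\Bigr\|_\circ^2\le S\sum\gamma_t^2,\qquad \mathbb E\Bigl\|\sum\gamma_tX_t\Bigr\|^2\le C_0S\sum\gamma_t^2$$

for all real $\gamma_t$, together with $\mathbb E\|X_t\|^2\le C_0SB$ and $\|X_t\|^2\le C_0\Gamma^2SB$. Then

$$\frac1n\,\mathbb E\log\Bigl\|\prod_{t<n}(1+X_t)\Bigr\|\le(1+\delta)\frac{S\Lambda^2}{\pi^2\log\Lambda}.$$

*Proof.* Constants may depend on $C_0$. Fix $q\ge2$, put $m=\lceil1/B\rceil$, and take the least $H$ with $n=mq^H\ge1/S$. Then $n\le q/S$ and $H\le1+\log_q\rho\le C\Lambda$.

Every node satisfies $d_I\le2|I|\max_t\|X_t\|$. At heights at most $H-h$, this is at most $2q^{1-h}\Gamma\sqrt{C_0\rho}$. The choice $h=H$ is also always allowed. Lemma 2(ii) therefore applies with some

$$h\le\Lambda/\log q+C.$$

At a leaf, $\mathbb Ey_I^2\le C_0m^2SB\le2C_0S|I|$. At an internal node, $\mathbb Ey_I^2\le qC_0S|I|$. Hence $\mathbb E\kappa\le Cq^2\Lambda Sn$.

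To bound $x_I$, let $a_k=4^{-k}\binom{2k}{k}$. These numbers satisfy $(\sum_k a_kz^k)^2=1/(1-z)$, and Wallis' inequality gives $a_k^2\le1/(\pi k)$ for $k\ge1$. Thus

$$c_q:=\sum_{k<q}a_k^2\le2+\frac{\log q}{\pi}.$$

With $V_j=\sum_{i\le j}a_{j-i}X_{I_i}$, we have $P_k=\sum_{j\le k}a_{k-j}V_j$. By Cauchy–Schwarz, $x_I^2\le c_q\sum_{j\le q}\|V_j\|_\circ^2$. By hypothesis, $\mathbb E\|V_j\|_\circ^2\le c_qS|I|/q$. So $\mathbb Ex_I^2\le c_q^2S|I|$.

Now $\log\|\prod(1+X_t)\|\le\|X_{[0,n)}\|+u$, and $\mathbb E\|X_{[0,n)}\|\le\sqrt{C_0Sn}\le CSn$. Lemma 2(ii) yields

$$\frac1{nS}\,\mathbb E\log\Bigl\|\prod_{t<n}(1+X_t)\Bigr\|\le C+Cq^2e^{2\tau}\Lambda+\frac{(\sqrt h+\sqrt q)^2\,h\,c_q^2}{2\tau}.$$

Choose $e^{2\tau}=\Lambda/\log^2\Lambda$. As $\rho\to\infty$, the right side is at most $\bigl((c_q/\log q)^2+o(1)\bigr)\Lambda^2/\log\Lambda$. Fixing $q$ large enough in terms of $\delta$ completes the proof. ∎

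### A.4 Bounded signals with a prescribed spectrum

We use the following classical facts. The Rudin–Shapiro subshift carries a stationary ergodic process $r_t\in\{\pm1\}$ with zero mean and uncorrelated coordinates (Queffélec, 2010). Every realization satisfies

$$\Bigl|\sum_{t\in I}r_te^{-i\xi t}\Bigr|\le C\sqrt{|I|}\quad\text{for all intervals }I\text{ and all }\xi. \tag{8}$$

Indeed, an aligned dyadic block of length $2^j$ in the Rudin–Shapiro sequence gives a polynomial of modulus at most $2^{(j+1)/2}$ on the unit circle (Rudin, 1959). Any interval is a disjoint union of such blocks, at most two of each length.

**Lemma 4 (Filling a spectrum).** Let $g:[-\pi,\pi]\to[0,g_0]$ be even. Suppose that for each $y>0$, the set $\{g>y\}\cap[0,\pi]$ is a union of at most ten intervals, each of length at most $B'\le1$. Filtering $r$ with frequency response $g$ gives a real process $f$ with spectral density $g^2$. On every realization, for all $t$, $I$ and $\xi$,

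$$|f_t|\le Cg_0\sqrt{B'},\qquad\Bigl|\sum_{t\in I}f_te^{-i\xi t}\Bigr|\le Cg_0\sqrt{|I|},$$

where $C$ is absolute.

*Proof.* Since $g=\int_0^{g_0}\mathbf 1_{\{g>y\}}\,dy$, it suffices to treat the indicator of $\xi_1\le|\xi|\le\xi_2$, with $\xi_2-\xi_1\le B'$. Then $f_t=\sum_jc_jr_{t-j}$, where

$$c_j=\frac1\pi\int_{\xi_1}^{\xi_2}\cos(j\xi)\,d\xi,\qquad c_j=\frac{\sin j\xi_2-\sin j\xi_1}{\pi j}\quad(j\ne0).$$

By (8) and summation by parts, the terms with $|j|>n$ contribute at most $C/\sqrt n$. So the series converges uniformly, and its sum has density $g^2$. By (8) and the integral formula, the terms with $|j|\le n$ contribute at most $CB'\sqrt n$. Taking $n=\lceil1/B'\rceil$ gives the first bound.

For the second bound, take $n=|I|$. The terms with $|j|>n$ contribute at most $C\sqrt n$ in total. The others sum to

$$\sum_{|j|\le n}c_je^{-i\xi j}G(j),\qquad G(j)=\sum_{t\in I-j}r_te^{-i\xi t}.$$

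By (8), $|G(0)|\le C\sqrt n$ and $|G(j)-G(0)|\le C\sqrt{|j|}$. Also $|c_j|\le1/|j|$ for $j\ne0$. Finally, $|\sum_{|j|\le n}c_je^{-i\xi j}|\le C$, because the partial sums of $\sum\sin(jx)/j$ are uniformly bounded. Together these give $C\sqrt n$. ∎

### A.5 The pulse train

Fix $\delta\in(0,1/10)$ and let $\rho$ be large. Define

$$p=e^{\delta\Lambda},\qquad A=\frac{\log\Lambda}{(1-5\delta)\Lambda},\qquad b=\frac1\Lambda,$$

$$\ell_0=\frac{p\,e^{-\Lambda}}S,\quad\ell_1=p\ell_0,\quad\ell_2=p^2\ell_0,\quad\ell_3=\frac1{p^2S},\quad W=\lceil p\ell_3\rceil.$$

Then

$$1/\ell_0=p^{-1}\min\{B,\Gamma\sqrt{SB}\},\qquad A\log(\ell_3/\ell_2)=\log\Lambda. \tag{9}$$

Let $T$ be the least integer at least $(\pi A+b)^2/S$ for which both $\omega_0T$ and $\omega_0(T+1)$ lie in $[\pi/6,\pi/3]$ modulo $2\pi$. Since $\omega_0\le1/4$, such an integer occurs within $C/\omega_0\le C/(\rho S)$ steps. Consequently

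$$T=(1+o(1))\,\pi^2A^2/S,\qquad W/T\le C\Lambda^2/p. \tag{10}$$

**One pulse.** Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Put

$$k(x)=\int_0^1\chi(\xi)\sin(\xi x)\,d\xi,\qquad\phi(x)=\frac1\pi\int_0^1\chi(\xi)\cos(\xi x)\,d\xi.$$

The function $k$ is smooth and odd. Both $\phi(x)$ and $xk(x)-1$ are Schwartz functions, the latter by integration by parts. Write $k^\ell_t=k(t/\ell)/\ell$ and $\phi^\ell_t=\phi(t/\ell)/\ell$. The envelope and the pulse are

$$z_t=A(k_t^{\ell_2}-k_t^{\ell_3})+ib(\phi^{\ell_0}_t-\phi^T_t),\qquad\psi_t=2\operatorname{Re}(z_te^{2i\omega_0t}).$$

Fourier inversion gives, for $|\xi|\le\pi$,

$$\hat z(\xi):=\sum_tz_te^{-i\xi t}=-i\pi A\operatorname{sgn}(\xi)\bigl(\chi(\ell_2\xi)-\chi(\ell_3\xi)\bigr)+ib\bigl(\chi(\ell_0\xi)-\chi(T\xi)\bigr).$$

So $\hat z$ is smooth, is supported in $1/(2T)\le|\xi|\le1/\ell_0$, and satisfies $|\hat z|\le\pi A+b$. The transition regions of the four cutoffs are disjoint, so $\hat z/i$ is piecewise monotone with at most eight pieces. On $[0,\pi]$ we have $\hat\psi(\xi)=\hat z(\xi-2\omega_0)$.

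The bounds $|k_t^\ell|\le C/\ell$ and $|k_t^\ell-1/t|\le C\ell/t^2$ give

$$\sum_{t>0}\bigl|k^{\ell_2}_t-k_t^{\ell_3}-t^{-1}\mathbf 1_{\{\ell_2<t\le\ell_3\}}\bigr|\le C. \tag{11}$$

Together with the decay of $\phi$ and the integrability of $k'$ and $\phi'$, they also give

$$\sum_t|z_t|\le C\log\Lambda,\qquad \sup_t|z_t|+\sum_t|z_{t+1}-z_t|\le\frac C{\ell_0},\qquad|z_t|\le\frac{C\ell_3}{t^2}+\frac{CbT}{T^2+t^2}. \tag{12}$$

**The train.** Let $(t_j)$ be a stationary renewal process on $\mathbb Z$ with gaps uniform on $\{T,T+1\}$. Let $\iota_t$ be an independent fair sign at each renewal, and $0$ elsewhere. The process $\iota$ is a function of a finite irreducible aperiodic Markov chain, so it is mixing. Its coordinates are centred and uncorrelated, with variance $1/(T+\frac12)$. Set

$$w=\psi*\iota,\qquad\bar w=w\sqrt{\pi/(SB)}.$$

By (12), $|w_t|\le C/\ell_0$. By (9) and the choice of $T$, the process $\bar w$ and its spectral density $\Phi$ satisfy

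$$|\bar w_t|\le\frac{C\min\{\sqrt\rho,\Gamma\}}p,\qquad\Phi=\frac{\pi|\hat\psi|^2}{SB(T+\frac12)}\le\frac\pi B\mathbf 1_{\mathcal B}. \tag{13}$$

### A.6 Growth along the pulse train

Call a real sequence $f$ *$K$-regular* if $|f_t|\le K$ and

$$\Bigl|\sum_{t\in I}f_te^{-i\xi t}\Bigr|\le K\sqrt{|I|/B}\qquad\text{for }\xi\in\{0,2\omega_0\}\text{ and }|I|\le T+1.$$

**Lemma 5 (Growth on every realization).** Let $\rho$ be large enough in terms of $\delta$ and $\beta$. Let $s=\bar w+f$, where $\bar w$ is any realization of the train and $f$ is $\Lambda^{1/4}$-regular. At the depth given by $\nu\varepsilon=\sqrt{SB/\pi}$,

$$\liminf_{n\to\infty}\frac1n\log\|M_{n-1}\cdots M_0\|\ge-\sigma+\frac{\log(\Lambda/4)}{T+1}.$$

*Proof.* Fix $j$ and shift time so that $t_j=0$. Write the matrix in (3) as $X_t=X^w_t+X^f_t$, according to the two parts of $s$. Let $G_j$ be the product of the $1+X_t$ over the window $[-W,W]$. Let $G'_j$ be the product over the following gap $(W,t_{j+1}-W)$. All estimates below are uniform in $j$ and in the realization.

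We use two elementary facts. First,

$$\Bigl\|\prod(1+X_t+X'_t)-\prod(1+X_t)\Bigr\|\le e^{\sum\|X_t\|}\bigl(e^{\sum\|X'_t\|}-1\bigr). \tag{14}$$

Second, replacing each factor $1+X_t$ by $Q_{t+1}^{-1}(1+X_t)Q_t$ changes a product only by its two boundary factors.

**Step 1: the background alone.** Put $K=\Lambda^{1/4}$. For $|I|\le T+1$, regularity gives $\|X^f_t\|\le CK\sqrt{SB}$ and $\|X^f_I\|\le CK\sqrt{S|I|}$. We claim that

$$\Bigl\|\prod_{t\in I}(1+X^f_t)-1\Bigr\|\le C\bigl(K\sqrt{S|I|}+K^2\Lambda S|I|\bigr). \tag{15}$$

The right side is $o(1)$, because $S|I|\le C\log^2\Lambda/\Lambda^2$.

If $|I|\le m=\lceil1/B\rceil$, then (15) follows from (14). Otherwise, pad the sequence with zeros to a length $m2^H<2|I|$ and apply Lemma 2(i) with $q=2$. Every node $I'$ has $x_{I'},y_{I'}\le CK\sqrt{S|I'|}$, and $H\le C\Lambda$. Hence $d\le CK\sqrt{S|I|}\le1$ and $\kappa\le CK^2\Lambda S|I|$, which proves (15).

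**Step 2: removing the background.** On the window or the gap, let $Q_t$ be the partial products of the $1+X_t^f$, starting from the identity. Then

$$Q_{t+1}^{-1}(1+X_t)Q_t=1+Q_{t+1}^{-1}X^w_tQ_t. \tag{16}$$

On the gap, $Q_t=1+o(1)$, and the last bound in (12) gives $\sum|w_t|\le C(1/p+b)=o(1)$. Therefore $G'_j=1+o(1)$.

On the window, $\sum\|X_t^w\|\le C\log\Lambda$, so (14) amplifies errors by at most $\Lambda^C$. Call a quantity *negligible* if it is $O(\Lambda^Cp^{-1/2})$. Such quantities tend to zero, and a negligible total change of the factors changes the product negligibly.

Since $SW\le2/p$, (15) shows that $Q_t-1$ is negligible on the window. By (12), the pulses not centred at $0$ have total mass at most $CW/T$ there, which is negligible by (10). By (16), $G_j$ is therefore the product driven by $\pm\psi$ alone, up to a negligible error. We treat the sign $+$ first.

**Step 3: removing the nonresonant terms.** The factors are now

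$$1+[z_t]+V_t,\qquad V_t=\psi_tN+[\bar z_te^{-4i\omega_0t}].$$

By summation by parts and (12), all partial sums of the $V_t$ have norm at most $C/(\omega_0\ell_0)\le C/p$. Take $Q_t=1+\sum_{-W\le t'<t}V_{t'}$. Then

$$(1+[z_t]+V_t)Q_t-Q_{t+1}(1+[z_t])=([z_t]+V_t)(Q_t-1)-(Q_{t+1}-1)[z_t].$$

The right side has norm at most $C|z_t|/p$. So the $V_t$ can be dropped at a negligible cost.

**Step 4: the effect of one pulse.** Replace $z_t$ by $ib\phi_t^{\ell_0}$ for $|t|\le\ell_1$, and by $A(k_t^{\ell_2}-k_t^{\ell_3})$ elsewhere in the window. Call the result $z'_t$. The total change is at most $C(\ell_1/\ell_2+\ell_0/\ell_1+W/T)$, which is negligible.

Next replace $1+[z'_t]$ by $e^{[z'_t]}$. The total change is at most $C\sum|z'_t|^2\le C\log\Lambda/\ell_0$, which is negligible since $\ell_0\ge p$.

The factors now commute within each of the three parts of the window. Since $k$ is odd, their product is exactly $e^{DZ}e^{b'Y}e^{-DZ}$, where by (9) and (11)

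$$D=A\sum_{\ell_1<t\le W}(k_t^{\ell_2}-k_t^{\ell_3})=\log\Lambda+o(1),\qquad b'=b\sum_{|t|\le\ell_1}\phi_t^{\ell_0}=\frac{1+o(1)}\Lambda.$$

The opposite sign replaces $(D,b')$ by $(-D,-b')$. By (4), according to the sign,

$$G_j/\Lambda=e_1e_2^\top+o(1)\qquad\text{or}\qquad G_j/\Lambda=-e_2e_1^\top+o(1). \tag{17}$$

**Step 5: the pulses do not cancel.** By (3), the product of the $e^\sigma M_t$ over $[t_j-W,t_{j+1}-W)$ is

$$U^{-W}\mathcal G_jU^W,\qquad \mathcal G_j=U^{t_{j+1}-t_j}G'_jG_j.$$

Consider the cone $\mathcal C=\{x:\min(|x_1|,|x_2|)\ge\|x\|/3\}$. Either limit matrix in (17) sends a unit vector of $\mathcal C$ to a vector on a coordinate axis, of length at least $1/3$. By the choice of $T$, all entries of $U^{t_{j+1}-t_j}$ have modulus at least $1/2$.

For large $\rho$, each $\mathcal G_j$ therefore maps $\mathcal C$ into itself and expands its vectors by at least $\Lambda/4$. Each block lasts at most $T+1$ steps. Since $\sup_t|v_t|=o(1)$, the matrices $M_t$ and their inverses are bounded, so incomplete blocks do not affect the growth rate. ∎

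### A.7 The main statements

*Proof of Theorem 1.* For the matrices in (3),

$$\Bigl\|\sum\gamma_tX_t\Bigr\|_\circ=\Bigl|\sum\gamma_tv_te^{-2i\omega_0t}\Bigr|.$$

The operator norm of the same sum is at most this quantity plus $C|\sum\gamma_tv_t|$. The drive has spectral density at most $S$, and it satisfies $\mathbb Ev_t^2\le SB/\pi$ and $v_t^2\le\Gamma^2SB/\pi$. So Lemma 3 applies, and (2) gives the upper bound.

For the lower bound, put $g=\sqrt{(\pi/B)\mathbf 1_{\mathcal B}-\Phi}$. By (13) and the piecewise monotonicity of $\hat z/i$, Lemma 4 applies with $g_0=\sqrt{\pi/B}$ and $B'=B$. Take $r$ independent of the train. The resulting process $f$ is $C_1$-regular for an absolute constant $C_1$. Set $\Gamma_0=2C_1+2$.

The signal $s=\bar w+f$ is bounded and centred, with spectral density exactly $(\pi/B)\mathbf 1_{\mathcal B}$. It is a factor of the product of a mixing system and an ergodic system, so it is ergodic. For large $\rho$, $|s_t|\le C\Gamma/p+C_1\le\Gamma$. Thus $s\in\mathcal S(B,\Gamma)$. Moreover,

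$$\varepsilon|s_t|=|v_t|/\nu\le C(1/\ell_0+\sqrt{SB})/\omega_0\le C(p^{-1}+\rho^{-1/2})\to0.$$

By Lemma 5 and (10),

$$\mu+\sigma\ge\frac{\log(\Lambda/4)}{T+1}=(1+o(1))(1-5\delta)^2\frac{S\Lambda^2}{\pi^2\log\Lambda}. \tag{18}$$

Letting $\delta\to0$ slowly enough completes the proof. ∎

*Proof of Theorem 2.* Put $L=\log\min\{R,\Gamma\sqrt R\}$ and $S_*=\pi^2\sigma\log L/L^2$. For fixed $\delta\in(0,1)$ and $S=(1\pm\delta)S_*$, we have $\rho\asymp RL^2/\log L$, and hence $\Lambda=L+O(\log L)$. Theorem 1 gives

$$\sup_s\mu=(\pm\delta+o(1))\sigma.$$

The upper bound at level $(1-\delta)S_*$ also covers every smaller depth, since it uses only upper bounds on the drive. So the spectral level corresponding to $\varepsilon_*$ is $(1+o(1))S_*$. To conclude, use $\varepsilon^2/\varepsilon_{\rm av}^2=S/(2\sigma)$ and $\log L\sim\log\log R$. ∎

*Proof of Theorem 3.* Take $\delta_j=1/(10+j)$ and a rapidly increasing sequence $\rho_j$, chosen inductively as described below. Let $\bar w^{(j)}$ be independent trains built with $\delta_j$ and $S_j=B/\rho_j$, and index their parameters by $j$. Put $\xi_1=B/2$, and $\xi_j=1/\ell_0^{(j)}\le B/p_j$ for $j\ge2$.

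We require $\xi_{j+1}<1/(2T_j)$. The densities $\Phi_j$ are then supported in the disjoint sets

$$\mathcal B_j=\{\xi:\xi_{j+1}<\bigl||\xi|-2\omega_0\bigr|\le\xi_j\},$$

which cover $\mathcal B$ up to two points. Apply Lemma 4 to $g_j=\sqrt{(\pi/B)\mathbf 1_{\mathcal B_j}-\Phi_j}$, using a single process $r$ independent of all the trains. This gives processes $f^{(j)}$. Define

$$s=\sum_{j\ge1}\bigl(\bar w^{(j)}+f^{(j)}\bigr).$$

For $j\ge2$, the $j$-th term is bounded by $C\Gamma p_j^{-1/2}$. We require this to be at most $2^{-j}(B(T_{j-1}+1))^{-1/2}$. The series then converges uniformly, and $|s_t|\le C\Gamma/p_1+C_1+1\le\Gamma$ for large $\rho_1$. The spectral density of $s$ is $\sum_j(\Phi_j+g_j^2)=(\pi/B)\mathbf 1_{\mathcal B}$. A countable product of mixing systems is mixing, so $s$ is ergodic as before. Hence $s\in\mathcal S(B,\Gamma)$.

We check that $s-\bar w^{(j)}$ is regular for the parameters of stage $j$.

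- The terms with index $i>j$ sum to at most $(B(T_j+1))^{-1/2}$ pointwise, so their sum is $1$-regular.
- Each $f^{(i)}$ with $i\le j$ is $C_1$-regular.
- For $i<j$, the pulse $\psi^{(i)}$ decays rapidly, and its transform vanishes at $\xi\in\{0,2\omega_0\}$. So $\psi_t^{(i)}e^{-i\xi t}$ is the sequence of increments of a summable sequence, and the partial sums of $\bar w_t^{(i)}e^{-i\xi t}$ are uniformly bounded. Thus $\bar w^{(i)}$ is $K_i$-regular, with $K_i$ independent of the later choices.

We take $\rho_j$ so large that $1+C_1j+\sum_{i<j}K_i\le\Lambda_j^{1/4}$, that Lemma 5 applies, and that the $o(1)$ in (18) has modulus at most $\delta_j$.

Set $\sigma_j=(1-\delta_j)\log(\Lambda_j/4)/(T_j+1)$. By (5), some step sizes realize $(\sigma_j,\omega_0)$, and Assumption 1 holds for large $j$. At spectral level $S_j$, Lemma 5 gives $\mu>0$. Moreover,

$$\sigma_j=(1+o(1))\frac{S_j\Lambda_j^2}{\pi^2\log\Lambda_j}\to0.$$

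In the notation of the previous proof, this implies $L=\Lambda_j+O(\log\Lambda_j)$ and $S_j=(1+o(1))S_*$. Hence $\varepsilon_{\rm crit}(s)\le(1+o(1))\varepsilon_*$ along this sequence. The inequality $\varepsilon_{\rm crit}(s)\ge\varepsilon_*$ holds by definition. ∎

*Proof of Proposition 1.* Put $S=(1-\delta)\pi^2\sigma\log\log R/\log^2R$. Take $n$ from Lemma 3, with $C_0=1$ and $\Gamma=\infty$.

Since $e^\sigma M$ is a contraction, Egerváry's theorem (1954) gives a finite-dimensional unitary $\mathcal U$ and an isometry $V$ such that $V^*\mathcal U^lV=(e^\sigma M)^l$ for $0\le l\le n$. Expanding the products shows that

$$\prod_{t<n}e^\sigma M_t=V^*\mathcal U^n\prod_{t<n}(1+X_t)\,V,\qquad X_t=e^\sigma\sum_js_t^{(j)}\,\mathcal U^{-t-1}VN_jV^*\mathcal U^t.$$

The matrix $\mathcal U^{-t-1}VN_jV^*\mathcal U^t$ is deterministic and has Frobenius norm $\|N_j\|_F$. Applying the spectral and covariance bounds entry by entry gives

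$$\mathbb E\Bigl\|\sum\gamma_tX_t\Bigr\|_F^2\le S\sum\gamma_t^2,\qquad\mathbb E\|X_t\|_F^2\le SB/\pi.$$

The Frobenius norm dominates both $\|\cdot\|$ and $\|\cdot\|_\circ$. Lemma 3 and (2) therefore give $\mu+\sigma\le(1-\delta^2+o(1))\sigma$, so $\mu<0$ for large $R$. ∎
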